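# A Short Analysis of the Bethe Partition Function and the SPA for Homogeneous Real Stable Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Summary of results

Let $\mathsf N$ be a bipartite standard factor graph (S-FG) whose local functions are the nonnegative coefficients of multi-affine homogeneous real stable (MAHRS) polynomials. We derive the three results of [Huang and Vontobel, 2024] from one inequality: an update of the sum-product algorithm (SPA) lies between a harmonic mean and an arithmetic mean *with the same weights*.

1. Projecting the local marginal polytope (LMP) onto the edges gives the convex hull of the valid configurations.
2. If a positive SPA fixed point exists, then from any positive initialization the SPA messages, averaged over a window of fixed length, give the Bethe partition function with exponentially decaying error. No averaging is needed when the messages converge, which they do under a nondegeneracy condition. Examples show that averaging cannot be omitted in general.
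3. The Bethe free energy, minimized over the function-node beliefs, is convex in the edge beliefs.

The proofs use no matroid theory, no capacity formula for the Bethe partition function, and nothing about stable polynomials beyond their definition.

**Outline.** Section 1 illustrates the inequality, Sections 2 and 3 give the definitions, and Section 4 states the theorem. Section 5 contains the whole proof. Sections 6 and 7 discuss examples and related work.

## 1. An introductory example

Take a function node with three binary edges and incoming likelihood ratios $u_1,u_2,u_3$. Let $\Phi_1(u)$ be the likelihood ratio that it sends along the first edge.

- If the node requires exactly one edge to carry a 1, then $\Phi_1(u)=1/(u_2+u_3)$. So $\Phi_1(\mathbf 1)/\Phi_1(u)$ is the **arithmetic mean** of $u_2$ and $u_3$.
- If it requires exactly two, then $\Phi_1(u)=1/u_2+1/u_3$. So $\Phi_1(\mathbf 1)/\Phi_1(u)$ is their **harmonic mean**.

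We will see that every MAHRS node lies between these two extremes. As a result, a single Markov chain, read off at a fixed point, controls the SPA from every positive initialization.

## 2. Setup

Products, quotients, logarithms and inequalities of vectors are componentwise, and $z^x\triangleq\prod_e z_e^{x_e}$.

**Definition 1.**

1. A nonzero real polynomial is **MAHRS** if it is homogeneous, has degree at most one in each variable, and does not vanish when all variables have positive imaginary part. We only consider MAHRS polynomials with nonnegative coefficients.
2. The S-FG $\mathsf N$ has edge set $\mathcal E\triangleq[n]\times[m]$. A configuration is a binary matrix $x\in\{0,1\}^{\mathcal E}$.
3. Row $i$ has a local function $f_{l,i}(x(i,:))\ge0$, and column $j$ has a local function $f_{r,j}(x(:,j))\ge0$. For each local function $f$, the polynomial $\sum_y f(y)z^y$ is MAHRS.
4. We collect the two sides of $\mathsf N$ into
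$$p(z)\triangleq\sum_x z^x\prod_i f_{l,i}(x(i,:)),\qquad q(z)\triangleq\sum_x z^x\prod_j f_{r,j}(x(:,j)).$$
These are products of MAHRS polynomials in disjoint variables, so they are MAHRS.
5. We write $p_x$ for the coefficient of $z^x$ in $p$. Its support is $\mathcal X_p\triangleq\{x\mid p_x>0\}$, and $\mathcal P_p\triangleq\operatorname{conv}(\mathcal X_p)$. The same notation applies to $q$.
6. The set of **valid configurations** is $\mathcal C\triangleq\mathcal X_p\cap\mathcal X_q$, assumed nonempty.

The main example is that of **weighted binary contingency tables**. There, each local polynomial is an elementary symmetric polynomial in positively rescaled variables. Its degree is the prescribed row sum $r_i$ or column sum $c_j$, where $0<r_i<m$ and $0<c_j<n$.

## 3. The Bethe approximation and the SPA

**Definition 2.**

1. A point $\beta$ of the **LMP** $\mathcal L(\mathsf N)$ consists of a probability mass function (pmf) $\beta_f$ on the support of each local function $f$, together with edge beliefs $\gamma\in[0,1]^{\mathcal E}$. The pmfs at both ends of each edge $e$ must give probability $\gamma_e$ to the event $x_e=1$.
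2. Let $h$ be the binary entropy function and $H(\gamma)\triangleq\sum_e h(\gamma_e)$. The **Bethe free energy** and the **Bethe partition function** are
$$F_{\mathrm B}(\beta)\triangleq\sum_f\sum_y\beta_f(y)\log\frac{\beta_f(y)}{f(y)}+H(\gamma),\qquad Z_{\mathrm B}(\mathsf N)\triangleq\exp\Bigl(-\min_{\mathcal L(\mathsf N)}F_{\mathrm B}\Bigr).$$
3. $F(\gamma)$ is the minimum of $F_{\mathrm B}$ over the points of $\mathcal L(\mathsf N)$ with edge beliefs $\gamma$.

**Definition 3.**

1. Write $p=p_{e,0}+z_e\,p_{e,1}$, where $p_{e,0}$ and $p_{e,1}$ do not involve $z_e$. The edge $e$ is **free** for $p$ if both are nonzero polynomials. In that case, put
$$\Phi_{p,e}\triangleq p_{e,1}/p_{e,0}.$$
Positive SPA messages on all edges are possible only if every edge is free for both $p$ and $q$.
2. We represent a positive message by its likelihood ratio, that is, its value at 1 divided by its value at 0. Let $a$ denote the right-to-left messages and $b$ the left-to-right messages. The **SPA** is the iteration
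$$b^{(t)}=\Phi_p(a^{(t)}),\qquad a^{(t+1)}=\Phi_q(b^{(t)}),\qquad a^{(0)}\in\mathbb R_{>0}^{\mathcal E}.$$
These are the usual local updates, because the factors from nodes not incident to $e$ cancel in $\Phi_{p,e}$ and $\Phi_{q,e}$.
3. A **positive fixed point** is a vector $a>0$ with $\Phi_q(\Phi_p(a))=a$.
4. The usual message-based **estimate** of $Z_{\mathrm B}(\mathsf N)$ is
$$\hat Z(a)\triangleq\frac{p(a)\,q(b)}{\prod_e(1+a_eb_e)},\qquad\text{where } b=\Phi_p(a).$$

## 4. Main results

**Theorem.** Let $\mathsf N$ be as in Definition 1.

1. The projection of $\mathcal L(\mathsf N)$ onto the edge beliefs is $\operatorname{conv}(\mathcal C)$.
2. Suppose that a positive fixed point exists. Then there are an integer $k\ge1$ and a number $\rho\in(0,1)$, depending only on $\mathsf N$, such that the following hold for every $a^{(0)}>0$. The implied constants may depend on $a^{(0)}$.

   (a) The averages $\bar a^{(t)}\triangleq\frac1k\bigl(a^{(t)}+\dots+a^{(t+k-1)}\bigr)$ converge to a positive fixed point with error $O(\rho^t)$, and
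   $$\bigl|\hat Z(\bar a^{(t)})-Z_{\mathrm B}(\mathsf N)\bigr|=O(\rho^t).$$

   (b) If $a^{(t)}$ converges, or if $\hat Z(a^{(t)})\to Z_{\mathrm B}(\mathsf N)$, then $\bigl|\hat Z(a^{(t)})-Z_{\mathrm B}(\mathsf N)\bigr|=O(\rho^t)$.

   (c) One can take $k=1$ if $n,m\ge3$ and, at some positive fixed point, any two variables at a common function node have nonzero covariance under that node's belief. The covariance condition always holds for weighted binary contingency tables.
3. The function $F$ is convex on $\operatorname{conv}(\mathcal C)$.

**Known results.** For the permanent, convexity and exponential convergence are due to [Vontobel, 2013], and Statement 1 is the Birkhoff–von Neumann theorem. [Huang and Vontobel, 2024] treat the MAHRS case with three sets of tools:

- the matroid structure of the supports and matroid intersection, for Statement 1;
- the results on stable polynomials in [Brändén, 2007], for Statement 2;
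- the dual form of $Z_{\mathrm B}(\mathsf N)$ from [Straszak and Vishnoi, 2019; Anari and Gharan, 2021], for Statement 3.

**Comments.**

- Our reference is the conference presentation of [Huang and Vontobel, 2024], which states the last two results informally. The precise formulations above are ours, and we have not compared them with the hypotheses in the long version of that work.
- Section 6 shows that Statement 2(a) is false in general without averaging, and that Statement 3 is false for $F_{\mathrm B}$ on all of $\mathcal L(\mathsf N)$.

## 5. Proof of the main results

We prove Statement 2 last, since it uses Statement 3. For $a>0$, let
$$\mu_{p,a}(x)\triangleq p_xa^x/p(a).$$
This is the product of the beliefs at the left nodes. Its mean $\gamma$ is the gradient of $\log p(a)$ with respect to $\log a$, and its covariance matrix is $\Sigma=\partial\gamma/\partial\log a$.

We use three textbook facts, none of which concerns stability.

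- **(F1)** The means of the pmfs $\mu_{p,a}$, $a>0$, form the relative interior of $\mathcal P_p$ [Wainwright and Jordan, 2008, Theorem 3.3]. Near any given $a$, the parameter can be chosen as a smooth function of the mean. This follows from the inverse function theorem, because $\Sigma$ is positive definite on the directions of $\mathcal P_p$.
- **(F2)** A finite, lower semicontinuous convex function on a polytope is continuous [Rockafellar, 1970, Theorem 10.2].
- **(F3)** A stochastic matrix $M$ with a positive stationary vector has no transient states. If $k$ is the least common multiple of the periods of its classes, then $M^k$ is block diagonal with primitive blocks, up to reordering the states [Seneta, 2006].

### 5.1 The inequality

**Lemma 1.** Let $p$ be MAHRS, let $e$ be free, and let $a>0$. Put
$$W_{ee'}\triangleq-\frac{\partial\log\Phi_{p,e}}{\partial\log z_{e'}}(a).$$
Then $(W_{ee'})_{e'}$ is a probability vector, and for all $u>0$,
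$$\Bigl(\sum_{e'}W_{ee'}\,u_{e'}^{-1}\Bigr)^{-1}\ \le\ \frac{\Phi_{p,e}(a)}{\Phi_{p,e}(au)}\ \le\ \sum_{e'}W_{ee'}\,u_{e'}.\tag{1}$$

*Proof.* The function $\psi\triangleq p_{e,0}/p_{e,1}$ is homogeneous of degree one, so Euler's identity gives $\sum_{e'}W_{ee'}=1$.

Put $z=au$ and $\varphi(\zeta)\triangleq\psi(a+\zeta z)$. This real rational function is finite at $0$, and $\varphi(\zeta)/\zeta\to\psi(z)$ as $\zeta\to\infty$. For all but finitely many $\zeta$, replacing the $e$-th coordinate of $a+\zeta z$ by $-\varphi(\zeta)$ produces a zero of $p$. By stability, $\operatorname{Im}\varphi\ge0$ on the upper half-plane.

Near a pole $\zeta_0$ we have $\varphi(\zeta)\sim c\,(\zeta-\zeta_0)^{-\ell}$. The sign condition therefore excludes poles in the upper half-plane, and conjugation excludes them in the lower one. At a real pole it forces $\ell=1$ and $c<0$. Hence
$$\varphi(\zeta)=\psi(z)\,\zeta+c_0-\sum_{s\ge1}\frac{c_s}{\zeta-\zeta_s},\qquad c_s>0,\quad\zeta_s\in\mathbb R\setminus\{0\},$$
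where the sum is finite. It follows that $\nabla\psi(a)^{\mathsf T}z=\varphi'(0)\ge\psi(z)$. Dividing by $\psi(a)$ gives the upper bound in (1). That bound is positive for every $u>0$, so all $W_{ee'}\ge0$.

For the lower bound, consider $\tilde p(z)\triangleq p(1/z)\prod_{e'}z_{e'}$. It is MAHRS, because $p(1/z)=\pm p(-1/z)$ and $\zeta\mapsto-1/\zeta$ preserves the upper half-plane. Since $\Phi_{\tilde p,e}(z)=1/\Phi_{p,e}(1/z)$, its weights at $1/a$ are again $W_{ee'}$. Now apply the upper bound to $\tilde p$, $1/a$ and $1/u$. ∎

For a free edge, the mean of $\mu_{p,a}$ satisfies $\gamma_e/(1-\gamma_e)=a_e\Phi_{p,e}(a)$. Differentiating the logarithm of this identity gives
$$\Sigma_{ee'}=d_e\,(\delta_{ee'}-W_{ee'}),\qquad d_e\triangleq\gamma_e(1-\gamma_e).\tag{2}$$
If $e$ is not free, then $x_e$ is constant on $\mathcal X_p$, and row $e$ of $\Sigma$ vanishes. Thus $\Sigma$ is a weighted **graph Laplacian**: it is symmetric, with nonpositive off-diagonal entries and zero row sums.

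### 5.2 The projection of the LMP

*Proof of Statement 1.* The convex hull of a Cartesian product is the product of the convex hulls. So the projection is the polytope $\mathcal P_p\cap\mathcal P_q$, which contains $\mathcal C$. A binary vector in the convex hull of some binary vectors is one of them. It therefore suffices to show that each vertex $\gamma$ of $\mathcal P_p\cap\mathcal P_q$ is binary.

Suppose that $\mathcal S\triangleq\{e\mid0<\gamma_e<1\}$ is nonempty. By (F1) and compactness, $\gamma$ is the mean of a limit $\mu$ of pmfs $\mu_{p,a}$. The covariance matrix $\Sigma$ of $\mu$ is again a Laplacian. For any vector $y$ and small $\varepsilon$, the functions
$$\mu(x)\bigl(1\pm\varepsilon\,y^{\mathsf T}(x-\gamma)\bigr)$$
are pmfs on $\mathcal X_p$. Their means $\gamma\pm\varepsilon\Sigma y$ therefore lie in $\mathcal P_p$.

Since $\Sigma_{ee}=\gamma_e(1-\gamma_e)$, the matrix $\Sigma$ is the Laplacian of a graph on $\mathcal S$ without isolated vertices. This graph has at most $|\mathcal S|/2$ components, so $\operatorname{rank}\Sigma\ge|\mathcal S|/2$.

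The same construction for $q$ gives a matrix $\Sigma'$. Both column spaces lie in the space of zero-sum vectors supported on $\mathcal S$, whose dimension is $|\mathcal S|-1$. They must share a vector $w\ne0$. Then $\gamma\pm\varepsilon w\in\mathcal P_p\cap\mathcal P_q$ for small $\varepsilon$, so $\gamma$ is not a vertex. ∎

### 5.3 Convexity of the Bethe free energy

*Proof of Statement 3.* For $\gamma\in\mathcal P_p$, let $\Lambda_p(\gamma)$ be the minimum of $\sum_x\mu(x)\log(\mu(x)/p_x)$ over the pmfs $\mu$ on $\mathcal X_p$ with mean $\gamma$. By subadditivity of entropy, the rows are independent under the minimizer. The same holds for $q$ and the columns, so
$$F=\bigl(\Lambda_p+\tfrac12H\bigr)+\bigl(\Lambda_q+\tfrac12H\bigr).$$

By symmetry, it suffices to show that the first summand is convex on $\mathcal P_p$. The function $\Lambda_p$ is convex, and lower semicontinuous by compactness. By (F2) it is continuous, so we may restrict attention to the relative interior.

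Let $\gamma$ move there with constant velocity $w$, and choose $a$ smoothly as in (F1). Nonnegativity of the relative entropy with respect to $\mu_{p,a}$ shows that $\mu_{p,a}$ is the minimizer. Using primes for derivatives along the motion, we obtain
$$\Lambda_p(\gamma)=\gamma^{\mathsf T}\log a-\log p(a),\qquad \Lambda_p'=w^{\mathsf T}\log a.\tag{3}$$
Put $y=(\log a)'$, so that $w=\Sigma y$. With $e$ ranging over the free edges, (2) gives
$$\begin{aligned}
\bigl(\Lambda_p+\tfrac12H\bigr)''&=y^{\mathsf T}\Sigma y-\frac12\sum_e\frac{(\Sigma y)_e^2}{d_e}\\
&=\frac12\sum_ed_e\Bigl[\sum_{e'}W_{ee'}(y_e-y_{e'})^2-\Bigl(\sum_{e'}W_{ee'}(y_e-y_{e'})\Bigr)^2\Bigr].
\end{aligned}$$
Each bracket is a variance, and so is nonnegative. ∎

**Lemma 2.** Every positive fixed point $a$ satisfies $\hat Z(a)=Z_{\mathrm B}(\mathsf N)$.

*Proof.* Let $b=\Phi_p(a)$. Both $\mu_{p,a}$ and $\mu_{q,b}$ have mean $\gamma=ab/(1+ab)$. By (3), the derivative of $F$ at $\gamma$ in any feasible direction $w$ is
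$$w^{\mathsf T}\Bigl(\log a+\log b+\log\frac{1-\gamma}{\gamma}\Bigr)=0.$$
By convexity, $\gamma$ minimizes $F$. Combining (3) with $h(\gamma_e)=\log(1+a_eb_e)-\gamma_e\log(a_eb_e)$ gives $F(\gamma)=-\log\hat Z(a)$. ∎

### 5.4 Convergence of the SPA

*Proof of Statement 2.* Fix a positive fixed point $a^*$, and let $b^*=\Phi_p(a^*)$. Let $U$ and $V$ be the stochastic matrices of Lemma 1 for $(p,a^*)$ and $(q,b^*)$.

The pmfs $\mu_{p,a^*}$ and $\mu_{q,b^*}$ have the same mean, and hence the same vector $d>0$ in (2). Their covariance matrices are symmetric, so $d^{\mathsf T}U=d^{\mathsf T}V=d^{\mathsf T}$.

Put $u_t\triangleq a^{(t)}/a^*$ and $v_t\triangleq b^*/b^{(t)}$. For either choice of sign, Lemma 1 gives
$$v_t^{\pm1}\le U\,u_t^{\pm1},\qquad u_{t+1}^{\pm1}\le V\,v_t^{\pm1}.\tag{4}$$
Thus $u_{t+1}^{\pm1}\le Mu_t^{\pm1}$, where $M\triangleq VU$.

*Step 1: the messages approach a periodic run exponentially fast.* Take $k$ from (F3). Choose a multiple $K$ of $k$ and $\delta\in(0,1)$ such that $M^K$ has all entries at least $\delta$ within each block of $M^k$.

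Fix a block, and let $A_t$ and $B_t$ be the smallest and largest entries of $u_t$ on it. Then
$$A_t\le A_{t+k}\le B_{t+k}\le B_t,\qquad B_{t+K}\le(1-\delta)B_t+\delta A_t.$$
So, along each residue class modulo $k$, the intervals $[A_t,B_t]$ are nested, and their lengths shrink by a factor of at most $1-\delta$ every $K$ iterations.

With $\rho=(1-\delta)^{1/K}$, the sequence $a^{(t)}$ is therefore within $O(\rho^t)$ of a positive $k$-periodic sequence. By continuity, that sequence is itself a run of the SPA.

*Step 2: the average of a periodic run is a fixed point.* By (4),
$$d^{\mathsf T}u_{t+1}^{\pm1}\le d^{\mathsf T}v_t^{\pm1}\le d^{\mathsf T}u_t^{\pm1}.$$
On a periodic run these are equalities. Since $d>0$, so are all inequalities in (4). A weighted arithmetic mean equals the corresponding harmonic mean only if all entries of positive weight agree. Hence
$$v_{t,e}=u_{t,e'}\ \text{ if }U_{ee'}>0,\qquad u_{t+1,e}=v_{t,e'}\ \text{ if }V_{ee'}>0.$$

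The averages $\bar u,\bar v$ over a period inherit these relations: $\bar v_e=\bar u_{e'}$ if $U_{ee'}>0$, and $\bar u_e=\bar v_{e'}$ if $V_{ee'}>0$. For such vectors the two bounds in (1) coincide, which gives
$$\Phi_p(a^*\bar u)=b^*/\bar v,\qquad\Phi_q(b^*/\bar v)=a^*\bar u.$$
So $a^*\bar u$ is a positive fixed point.

*Step 3: conclusion.* Part (a) follows from Steps 1 and 2 and Lemma 2, because $\hat Z$ is smooth on the positive orthant.

For (b), if $a^{(t)}$ converges, then the limiting periodic run is constant and Lemma 2 applies to it. Under either hypothesis, therefore, $\hat Z=Z_{\mathrm B}(\mathsf N)$ along the limiting run. Step 1 gives the rate.

For (c), take $a^*$ to be the fixed point in the hypothesis. By (2), $U_{ee'}>0$ for distinct edges in one row, and $V_{ee'}>0$ for distinct edges in one column. Thus $M_{(i,j),(i',j')}>0$ whenever $i\ne i'$ and $j\ne j'$. For $n,m\ge3$, all entries of $M^2$ are then positive, so $k=1$.

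Finally, consider a contingency-table node with prescribed sum $r$. The covariance of two of its variables is a positive multiple of $\sigma_r\sigma_{r-2}-\sigma_{r-1}^2$, where $\sigma_\ell$ is the $\ell$-th elementary symmetric polynomial in the other rescaled incoming messages. This is negative by Newton's inequalities. ∎

**Remark.** Damping removes the need to know $k$. Replace the update by $a\mapsto\sqrt{a\,\Phi_q(\Phi_p(a))}$. Lemma 1 and the inequality of arithmetic and geometric means then give $u_{t+1}^{\pm1}\le\frac12(I+M)u_t^{\pm1}$. This matrix is aperiodic, so Step 1 applies with $k=1$. Hence, whenever a positive fixed point exists, the damped messages converge exponentially fast to one.

## 6. Examples

**Example 1 (averaging is needed).** Count the binary $2\times3$ matrices with row sums $1,2$ and all column sums $1$. Suppose that $a$ equals $\alpha_i$ throughout row $i$. One iteration and the estimate are
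$$(\alpha_1,\alpha_2)\mapsto(\alpha_2/2,\ 2\alpha_1),\qquad\hat Z=\frac{(4\alpha_1+\alpha_2)^3}{81\,\alpha_1^2\alpha_2}.$$
The point $(1,2)$ is a positive fixed point, so $Z_{\mathrm B}(\mathsf N)=4/3$. From the uniform initialization $(1,1)$, however, the estimates alternate between $125/81$ and $128/81$. The average of two consecutive iterates is the fixed point $(3/4,3/2)$.

**Example 2 (the condition $n,m\ge3$ is not enough).** Let $n=m=4$. Give each row the elementary symmetric polynomial of degree two, and each column the polynomial
$$2z_1z_2+2z_3z_4+(z_1+z_2)(z_3+z_4).$$
This is stable, since it equals $\frac12\det\bigl(\sum_iz_iy_iy_i^{\mathsf T}\bigr)$ for the vectors $y_i=(1,1),(1,-1),(\sqrt2,0),(0,\sqrt2)$.

Let $a$ equal $\alpha$ on rows 1 and 2, and $\alpha'$ on rows 3 and 4. Each iteration swaps $\alpha$ and $\alpha'$, and
$$\hat Z=81\Bigl(\frac{(\alpha+\alpha')^2}{4\alpha\alpha'}\Bigr)^4.$$
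Thus $Z_{\mathrm B}(\mathsf N)=81$, while for $\alpha\ne\alpha'$ the unaveraged estimate stays at a larger value.

**Example 3 (the node beliefs must be minimized out).** Count the binary $4\times4$ matrices with all row and column sums equal to two. At every node, mix a fixed valid matrix and its complement with weights $\tau$ and $1-\tau$. Along this segment of the LMP,
$$F_{\mathrm B}=-8h(\tau)+16h(\tau)=8h(\tau),$$
which is strictly concave.

## 7. Connection to other works

The three results are due to [Huang and Vontobel, 2024]. The contribution here is their derivation from (1), together with the treatment of periodic runs. The ingredients have the following precedents.

- **Stable polynomials.** The nonnegativity of $W$ is the Rayleigh property; see [Brändén, 2007]. The upper bound in (1) expresses the concavity of $p_{e,0}/p_{e,1}$. Concavity of such quotients is classical [Marcus and Lopes, 1957; Bauschke et al., 2001], as is the partial-fraction argument.
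- **Integrality.** Counting dimensions at a fractional vertex is a standard method for matching and matroid intersection polytopes [Lau et al., 2011]. Here the covariance matrix replaces rank inequalities and uncrossing. Its Laplacian structure is also used for rounding in [arXiv:2612.11506].
- **Convexity.** Assigning half of each edge entropy to each endpoint follows [Vontobel, 2013]. The variance inequality in Section 5.3 is equivalent to $\Sigma\preceq2\operatorname{diag}(\Sigma)$. [Eldan and Shamir, 2020] observed this bound for Rayleigh measures and used it to compare entropies.
- **Monotone iterations.** [Salez, 2013] uses the Rayleigh property to obtain monotone message updates. [Akian and Gaubert, 2003] control convex monotone homogeneous maps, including their periods, through stochastic matrices at a fixed point. [Lins, 2022] studies convergence rates of monotone homogeneous maps. In our setting, the two-sided bound (4) reduces the rate to the usual contraction argument for Markov chains.

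## References

Akian, M. and Gaubert, S. (2003). Spectral theorem for convex monotone homogeneous maps, and ergodic control. *Nonlinear Anal.*, 52. arXiv:math/0110108.

Anari, N. and Gharan, S. O. (2021). A generalization of permanent inequalities and applications in counting and optimization. *Adv. Math.*, 383:107657.

arXiv:2612.11506 (2026). Iterative rounding for determinant maximization and real stable polynomials. Preprint.

Bauschke, H. H., Güler, O., Lewis, A. S., and Sendov, H. S. (2001). Hyperbolic polynomials and convex analysis. *Canad. J. Math.*, 53(3):470–488.

Brändén, P. (2007). Polynomials with the half-plane property and matroid theory. *Adv. Math.*, 216(1):302–320.

Eldan, R. and Shamir, O. (2020). Log concavity and concentration of Lipschitz functions on the Boolean hypercube. arXiv:2007.13108.

Huang, Y. and Vontobel, P. O. (2024). The Bethe partition function and the SPA for factor graphs based on homogeneous real stable polynomials. Presented at *IEEE Int. Symp. Inf. Theory (ISIT)*.

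Lau, L. C., Ravi, R., and Singh, M. (2011). *Iterative Methods in Combinatorial Optimization.* Cambridge University Press.

Lins, B. (2022). Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098.

Marcus, M. and Lopes, L. (1957). Inequalities for symmetric functions and Hermitian matrices. *Canad. J. Math.*, 9:305–312.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Salez, J. (2013). Weighted enumeration of spanning subgraphs in locally tree-like graphs. *Random Structures Algorithms*, 43(3):377–397.

Seneta, E. (2006). *Non-negative Matrices and Markov Chains.* Springer, revised printing.

Straszak, D. and Vishnoi, N. K. (2019). Belief propagation, Bethe approximation, and polynomials. *IEEE Trans. Inf. Theory*, 65(7):4353–4363.

Vontobel, P. O. (2013). The Bethe permanent of a nonnegative matrix. *IEEE Trans. Inf. Theory*, 59(3):1866–1901.

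Wainwright, M. J. and Jordan, M. I. (2008). Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 1(1–2):1–305.
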